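# Optimal $\ell_\infty$ Error of Collaborative Compressors under Average Dissimilarity

Claude

*Autonomous unpublished manuscript*

## Abstract

A collaborative compressor lets $m$ clients with similar vectors in $[-B,B]^d$ share the work of describing their mean. Vardhan and Mazumdar (2025) state that one bit per coordinate per client gives $\ell_\infty$ error at most $B2^{-(m-1)}$ plus an average dissimilarity between the clients. We show that no compressor has this guarantee when $m$ and $d$ are large, and we determine what can replace it.

With a large constant coefficient on the dissimilarity, the best error floor is $B2^{-\Theta(m/\log d)}$, up to constant factors. To keep a floor of $B2^{-\Omega(m)}$, the mean absolute deviation must be multiplied by $\Theta(\log d)$ when $m\ge\log^2d$, and by $\tilde\Theta(\sqrt m)$ otherwise. Compressors that encode each coordinate separately need the much larger factor $2^{\Theta(\min\{\sqrt{\log d},\log m\})}$. The lower bounds allow arbitrary decoders and shared randomness, and each comes with a matching scheme.

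## 1 Introduction

In distributed mean estimation, client $i\in[m]$ holds an arbitrary vector $g_i\in[-B,B]^d$ and sends one message $M_i$ of $b$ bits. From these messages the server forms an estimate $\tilde g$ of
$$g=\frac1m\sum_{i\in[m]}g_i .$$
The parties may share randomness. They do not interact, and they do not know how close the vectors are.

Vardhan and Mazumdar (2025) study how the $\ell_\infty$ error degrades as the vectors move apart. To measure how far apart they are, define
$$\Delta_{\infty,p}=\max_{j\in[d]}\Big(\frac1m\sum_i|g_i^{(j)}-g^{(j)}|^p\Big)^{1/p}.$$
Their average deviation $\Delta_\infty$ is the case $p=1$, and their maximum deviation $\Delta_{\infty,\max}$ is the case $p=\infty$.

Let $s_k(x)\in\{\pm1\}$ be the outcome of step $k$ of a binary search for $x$ in $[-B,B]$. Their scheme HadamardMultiDim assigns the steps $k\in[m]$ to the clients by a random permutation. Each client sends its sign for every coordinate, so $b=d$, and the server adds the signs with weights $B/2^{k-1}$. Their Theorem 2 states that
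$$\mathbb E\|\tilde g-g\|_\infty\le\frac B{2^{m-1}}+\min\{\Delta_{\rm Hadamard},\Delta_{\infty,\max}\},\tag{1}$$
where
$$\Delta_{\rm Hadamard}^2=\max_{j\in[d]}\frac1{m^2}\sum_{i\ne i'}\sum_{k=1}^m\bigg(\frac{B\big(s_k(g_i^{(j)})-s_k(g_{i'}^{(j)})\big)}{2^{k-1}}\bigg)^2 .$$

Bound (1) has three attractive features. Its first term is exponentially small in $m$. Its second term averages over clients, so a few unusual clients matter little. Neither term carries a factor depending on $d$. We ask whether any compressor can have all three.

**Definition 1 (Accuracy).** A compressor is *$(\varepsilon,C)$-accurate for $\Delta$* if $\mathbb E\|\tilde g-g\|_\infty\le\varepsilon+C\Delta$ on every input. We call $\varepsilon$ its *floor* and $C$ its *coefficient*.

**Notation.** The $j$th coordinate of $x$ is $x^{(j)}$, and $e_j$ is the $j$th basis vector. We write $\log$ for the binary logarithm and measure information in nats. The symbol $\tilde\Theta$ hides powers of $\log m$.

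**Our contributions.** We characterize the trade-off between floor and coefficient. Table 1 shows the end of the trade-off that corresponds to (1).

| Dissimilarity | Compressors | Range | Least coefficient |
|---|---|---|---|
| $\Delta_{\infty,\max}$ | all | any $d$ | $O(1)$ |
| $\Delta_{\rm Hadamard}$ or $\Delta_{\infty,2}$ | all | $m\ge\log^2d$ | $\Theta(\sqrt{\log d})$ |
| $\Delta_\infty$ | all | $m\ge\log^2d$ | $\Theta(\log d)$ |
| $\Delta_\infty$ | all | $m\le\log^2d$ | $\tilde\Theta(\sqrt m)$ |
| $\Delta_\infty$ | coordinate-wise | any $d$ | $2^{\Theta(\min\{\sqrt{\log d},\log m\})}$ |

*Table 1: The cost of a floor $B2^{-\Omega(m)}$ with $d$ bits per client. The first row follows from known ideas (Lemma 2). The other rows are Corollary 2.*

1. **(Lower bound)** For any finite $p$ and any constant coefficient, each bit of precision in the floor costs $\Omega(d\min\{m,\log d\})$ bits of total communication. Theorem 1 also gives the dependence on $C$, and it rules out (1) for every compressor.
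2. **(Many clients)** For $p\in[1,2]$ and $m\ge\log^2d$, the best value of $\log(B/\varepsilon)$ has order $\frac{mb}d\min\{1,C^p/\log d\}$. The polynomial-time scheme ModSketch attains it for every $b\ge1$ (Theorem 3).
3. **(Very high dimension)** ModSyndrome keeps the exponential floor with coefficient $O(\sqrt{m\log m})$, however large $d$ is (Theorem 4). For $\Delta_\infty$, the two schemes give the best exponent within a factor $O(\log C)$ in every regime.
4. **(Coordinate-wise schemes)** Mixing coordinates is necessary. Theorems 2 and 5 determine how much is lost without it.

**Organization.** Section 2 states the lower bounds. Section 3 describes the schemes and the resulting trade-offs. The proofs are in Appendices A and B.

### 1.1 Related Works

**Collaborative Compressors.** Guarantees in $\ell_2$ that improve with similarity were given by Szlendak et al. (2022), Jhunjhunwala et al. (2021) and Jiang et al. (2023). Davies et al. (2021) and Mayekar et al. (2021) decode modular quantizers with the help of a nearby vector. Suresh et al. (2022) obtain scalar squared error $O(B\Delta_\infty/m+B^2/m^2)$ from one bit per client and prove scalar lower bounds. To our knowledge, (1) is the only earlier $\ell_\infty$ bound that combines an exponential floor with an unknown average dissimilarity.

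**Statistical Estimation.** For independent samples, Acharya et al. (2023) give lower bounds under $\ell_p$ losses, including $\ell_\infty$. Cai and Wei (2022) show that non-interactive estimation of a scalar Gaussian mean costs extra communication when the variance is unknown. That is the closest precedent for our summation of costs over scales. We take the idea of splitting a Gray code among clients from Cai and Wei (2024). Miao (2026) and Lau and Scarlett (2026) obtain optimal non-interactive one-bit rates for scalars with a known moment bound. Like Miao, we use shifted periodic quantizers and interpret their outputs after locating the mean roughly.

**Coding and Communication Complexity.** Our one-digit lower bound combines three ideas:

- the comparison of rate with error exponent in the CEO problem (Berger et al., 1996);
- the sensitivity argument of Gács and Gál (1994);
- conditioning on an auxiliary variable to restore independence (Bar-Yossef et al., 2004).

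Our schemes use CountSketch (Charikar et al., 2002), periodic quantization of projections (Boufounos, 2012), and binning (Slepian and Wolf, 1973). Ahn et al. (2019) show that $\Theta(d+d\log d/w)$ random noisy parities of width $w$ are necessary and sufficient to recover $d$ bits. Our trade-off for many clients has the same shape at each scale, and our lower bound covers arbitrary messages.

## 2 Limits on the Dependence on $m$

### 2.1 Arbitrary compressors

**Theorem 1 (Floor of any compressor).** *Let $d\ge16$, $C\ge1$, $1\le p<\infty$ and $\lambda=16(128C)^p$. Suppose a compressor is $(\varepsilon,C)$-accurate for $\Delta_{\infty,p}$. Then*
$$\log\frac B\varepsilon\le1+\frac{mb}d,\tag{2}$$
$$\log\frac B\varepsilon\le7+\frac{16\lambda}{\log d}\cdot\frac{mb}d\qquad\text{if }m\ge\lambda\log d,\tag{3}$$
$$\log\frac B\varepsilon\le7+\max\Big\{\frac{6\lambda^2}m,\frac{32\lambda\ln(2\lambda)}{\log d}\Big\}\frac{mb}d\qquad\text{for all }m.\tag{4}$$
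*The bounds with $p=2$ also hold if the compressor is $(\varepsilon,C)$-accurate for $\Delta_{\rm Hadamard}$.*

Bound (2) is the usual counting bound. For the other two, we let the clients agree on the first $\ell-1$ digits of each coordinate and randomize a fraction $1/\lambda$ of the later digits. The server must then recover digit $\ell$ of all $d$ coordinates at once. To make this possible, the messages must carry about $(d\log d)/\lambda$ bits of information about the *noise* in that digit. A client's input has the same distribution for every $\ell$, so the same encoders pay this price at every digit.

If $d$ is very large, independent noise makes some coordinate too dissimilar. We then cap the number of noisy clients in each coordinate, which leads to (4).

### 2.2 Coordinate-wise compressors

Call a compressor *coordinate-wise* if $M_i$ is a concatenation of strings $M_{i1},\dots,M_{id}$, where $M_{ij}$ depends only on $g_i^{(j)}$ and the randomness. The lengths of the strings may depend on the randomness but not on the inputs. The decoder is unrestricted. HadamardMultiDim is coordinate-wise.

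**Theorem 2 (Floor of coordinate-wise compressors).** *Let $d\ge16$, $C\ge1$ and $\lambda=2048C$. If a coordinate-wise compressor is $(\varepsilon,C)$-accurate for $\Delta_\infty$, then*
$$\log\frac B\varepsilon\le7+\log(4\lambda)\Big(1+\max\Big\{\frac{2\lambda}m,\frac{8\ln(2\lambda)}{\log d}\Big\}\frac{mb}d\Big).$$

With many clients, a coefficient $C$ therefore gains only a factor $O(\log^2C)$ in the exponent. ModSketch gains a factor of order $C$.

### 2.3 Consequences for HadamardMultiDim

A compressor satisfying (1) would be $(B2^{1-m},1)$-accurate for $\Delta_{\rm Hadamard}$ with $b=d$. Then (4) would give $m=O(1+m/\log d)$, which is false once $m$ and $d$ exceed absolute constants. So no compressor satisfies (1) in general. The published derivation of the $\Delta_{\rm Hadamard}$ term bounds the expected error of one coordinate, which does not bound the expected maximum over coordinates.

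The $\Delta_{\infty,\max}$ term also fails for HadamardMultiDim, though a different scheme repairs it. Take $d=1$ and an even $m\ge4$. Give half the clients $\alpha$ and half $-\alpha$, where $0<\alpha<B2^{-m}$. The two sign sequences are $(+,-,-,\dots)$ and $(-,+,+,\dots)$. With probability above $1/2$, steps 1 and 2 go to clients with opposite inputs, and then $|\tilde g|\ge B$. The expected error thus exceeds $B/2$, whereas (1) is at most $3B2^{-m}$. Lemma 2 restores this part of (1), up to constants in the exponent and the coefficient.

## 3 Matching Schemes

We describe schemes through one-bit *questions*. A scheme lists at most $mb/2$ questions and uses shared randomness to place them in distinct, uniformly random positions among the $mb$ message bits. Each client answers the questions placed in its own message. All questions are fixed before any answer is seen.

### 3.1 GraySplit

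Fix a cyclic Gray code, that is, a bijection $\mathbb Z_{16}\to\{0,1\}^4$ under which consecutive residues differ in one bit. The subroutine $\mathrm{Probe}(a,\tau)$ consists of four questions. They ask for the four bits of the codeword of
$$\lfloor\langle a,g_i\rangle/\tau\rfloor\bmod16,$$
where $i$ is whichever client receives the question. The four answers together specify a residue $\nu$.

For a guess $x\in\mathbb R$, let $\mathrm{Lift}(x)$ be a point of $\tau(\nu+\frac12+16\mathbb Z)$ nearest to $x$. Call the probe *clean* if each answering client satisfies $|\langle a,g_i-g\rangle|<\tau/2$.

**Lemma 1 (One probe).** *Always $|\mathrm{Lift}(x)-x|\le8\tau$. If the probe is clean and $|x-\langle a,g\rangle|\le6\tau$, then $|\mathrm{Lift}(x)-\langle a,g\rangle|\le\tau$.*

GraySplit with $L$ levels sets $\tau_\ell=B2^{-\ell-1}$ and asks $\mathrm{Probe}(e_j,\tau_\ell)$ for all $j\in[d]$ and $\ell\in[L]$. This takes $4dL$ questions. Starting from $z_0=0$, the server computes $z_\ell^{(j)}=\mathrm{Lift}(z_{\ell-1}^{(j)})$ from the corresponding probe and returns $y=z_L$.

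**Lemma 2 (GraySplit Error).** *Let $\delta=B2^{-L}$. Always $\|y-g\|_\infty\le\delta+40\Delta_{\infty,\max}$. For every $j$ and every finite $p\ge1$,*
$$\big(\mathbb E|y^{(j)}-g^{(j)}|^p\big)^{1/p}\le\delta+640\Delta_{\infty,p}.$$

Thus $y$ is accurate on a typical coordinate. The next two schemes use it to correct the exceptional coordinates.

### 3.2 ModSketch

Repeating every probe $O(\log d)$ times would protect all coordinates, but it would divide the exponent by $\log d$. We instead let about $w$ coordinates share each repetition. The server uses $y$ to cancel the coordinates it is not currently estimating.

> **Algorithm 1: ModSketch**, with parameter $w\in[1,d]$
>
> `Init()` Set $n=\lceil d/w\rceil$, $R=2\lceil\log d\rceil+5$ and $L=\lfloor mb/(8(d+Rn))\rfloor$. Independently for each $(\ell,r)\in[L]\times[R]$, draw uniformly random maps $h:[d]\to[n]$ and $\sigma:[d]\to\{\pm1\}$, and put $a_k=\sum_{j:h(j)=k}\sigma(j)e_j$.
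>
> `Encode` The questions are those of GraySplit with $L$ levels, together with $\mathrm{Probe}(a_k,\tau_\ell)$ for all $\ell,r,k$.
>
> `Decode` Compute $y$ by GraySplit and reset $z_0=0$. For $\ell=1,\dots,L$ and each $j$, do the following.
> - In each repetition $r$, use the probe of $a=a_{h(j)}$ and the guess $x=\langle a,y\rangle+\sigma(j)(z_{\ell-1}^{(j)}-y^{(j)})$ to form the vote $z_{\ell-1}^{(j)}+\sigma(j)(\mathrm{Lift}(x)-x)$.
> - Let $z_\ell^{(j)}$ be the median of the $R$ votes.
>
> Return $\tilde g=z_L$.

**Theorem 3 (ModSketch Error).** *For $d\ge2$ and every $p\in[1,2]$,*
$$\mathbb E\|\tilde g-g\|_\infty\le O(w^{1/p})\big(B2^{-L}+\Delta_{\infty,p}\big),\qquad L+1=\Omega\Big(\frac{mb}d\min\Big\{1,\frac w{\log d}\Big\}\Big).$$

### 3.3 ModSyndrome

In any coordinate, at most $m\Delta_\infty/\tau$ clients are farther than $\tau$ from the mean. A large enough group of distinct clients therefore has a good majority in every coordinate, whatever $d$ is. To use this, the server recovers the rounded vectors of most group members exactly.

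> **Algorithm 2: ModSyndrome**, with integer parameter $w\ge2$
>
> `Init()` Set $n=\lceil d/w\rceil$ and $k=\lfloor m/(2w)\rfloor$. Pad all vectors with zeros to length $wn$. Split the coordinates uniformly at random into $w$ blocks of size $n$. Give the blocks disjoint, uniformly random groups of $k$ clients.
>
> Color $\mathbb Z_{16}^n$ so that distinct words within Hamming distance $2n/w$ have different colors. This needs at most $t=\lceil\frac{2n}w\log(8ew)\rceil$ bits per color. Set
> $$L=\min\big\{\big\lfloor m\lfloor b/2\rfloor/(8d)\big\rfloor,\ \lfloor b/(2t)\rfloor\big\}.$$
>
> `Encode` Run GraySplit with $L$ levels on $\lfloor b/2\rfloor$ bits per client. For each level $\ell$, each member $i$ of the group of block $S$ also sends the color of
> $$\mathrm{word}(g_i)=\big(\lfloor g_i^{(j)}/\tau_\ell+\phi\rfloor\bmod16\big)_{j\in S}.$$
> Here $\phi$ is uniform on $[0,1)$, known to the server, and drawn afresh for each member and level.
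>
> `Decode` Compute $y$ by GraySplit and reset $z_0=0$. For $\ell=1,\dots,L$, do the following.
> - For each member, find the word with the received color within distance $n/w$ of $\mathrm{word}(y)$. Use $\mathrm{word}(y)$ if there is none.
> - An entry $\nu$ in coordinate $j$ votes for a point of $\tau_\ell(\nu+\frac12-\phi+16\mathbb Z)$ nearest to $z_{\ell-1}^{(j)}$. Let $z_\ell^{(j)}$ be a median of the $k$ votes.
>
> Return $\tilde g=z_L$.

**Theorem 4 (ModSyndrome Error).** *If $d\ge m^4$ and $\lfloor m/(2w)\rfloor\ge8+4\log w$, then*
$$\mathbb E\|\tilde g-g\|_\infty\le O(w)\big(B2^{-L}+\Delta_\infty\big),\qquad L+1=\Omega\Big(\frac{mb}d\min\Big\{1,\frac{w^2}{m\log w}\Big\}\Big).$$

The coloring is found greedily, and we make no claim about the running time of this scheme.

### 3.4 WindowCode

A coordinate-wise scheme cannot share redundancy among coordinates, but it can share it among neighboring digits. Set $s=\lceil\sqrt{\log d}\,\rceil$, $N=2^{s+3}$ and $n=8(s+3)$. The Gilbert–Varshamov bound gives $N$ words in $\{0,1\}^n$ at pairwise distances greater than $n/4$. Index them by $\mathbb Z_N$.

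WindowCode uses the steps $\tau_\ell=B2^{-s\ell}$ for $1\le\ell\le L=\lfloor mb/(6nd)\rfloor$. For every $j$, every $\ell$ and every $\phi\in\{0,\frac13,\frac23\}$, it asks $n$ questions. They are the bits of the codeword of $\lfloor g_i^{(j)}/\tau_\ell+\phi\rfloor\bmod N$.

The server starts from $z_0=0$. For each shift, it finds the residue $\nu$ whose codeword is closest to the answers. It then takes a point of $\tau_\ell(\nu+\frac12-\phi+N\mathbb Z)$ nearest to $z_{\ell-1}^{(j)}$. The median of the three points is $z_\ell^{(j)}$, and $\tilde g=z_L$.

**Theorem 5 (WindowCode Error).** *WindowCode is coordinate-wise, and for $d\ge2$,*
$$\mathbb E\|\tilde g-g\|_\infty\le O\big(4^{\sqrt{\log d}}\big)\big(B2^{-mb/(192d)}+\Delta_\infty\big).$$

### 3.5 Optimal trade-offs

**Corollary 1 (Best floor).** *Let $d\ge16$, and let $C$ exceed a suitable absolute constant. Let $\mathcal E$ be the supremum of $\log(B/\varepsilon)$ over compressors that are $(\varepsilon,C)$-accurate for $\Delta_{\infty,p}$. The following hold up to an additive $O(\log C)$.*

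1. *If $p\in[1,2]$ and $m\ge\log^2d$, then $\mathcal E=\Theta\big(\frac{mb}d\min\{1,\frac{C^p}{\log d}\}\big)$.*
2. *If $p=1$, then for all $m$ we have $\Omega(E_0)\le\mathcal E\le O(E_0\log C)$, where*
$$E_0=\frac{mb}d\min\Big\{1,\max\Big\{\frac C{\log d},\frac{C^2}{m\log C}\Big\}\Big\}.$$
3. *If $C$ and $p<\infty$ are fixed, then $\mathcal E=\Theta\big(\frac{mb}{d\min\{m,\log d\}}\big)$ for all $m$.*

**Corollary 2 (Best coefficient).** *Fix a sufficiently small $\gamma>0$. Let $b=d\ge16$, and let $m$ be large in terms of $\gamma$. Let $C^\star$ be the infimum of the $C\ge1$ for which a $(B2^{-\gamma m},C)$-accurate compressor exists. With constants depending on $\gamma$:*

1. *If $m\ge\log^2d$, then $C^\star=\Theta((\log d)^{1/p})$ for $\Delta_{\infty,p}$ with $p\in[1,2]$, and $C^\star=\Theta(\sqrt{\log d})$ for $\Delta_{\rm Hadamard}$.*
2. *If $m\le\log^2d$, then $\Omega(\sqrt m/\log m)\le C^\star\le O(\sqrt{m\log m})$ for $\Delta_\infty$. The lower bound is $\Omega(\sqrt m)$ if $\log d\ge\sqrt m\log m$.*
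3. *For coordinate-wise compressors and $\Delta_\infty$, $\log(2C^\star)=\Theta(\min\{\sqrt{\log d},\log m\})$.*

## 4 Conclusion

An $\ell_\infty$ guarantee cannot combine a floor $B2^{-\Omega(m)}$, an average dissimilarity, and a constant coefficient at one bit per coordinate. We have found what must be given up, along with schemes that give up essentially no more.

Two gaps remain in the dependence on $C$. For $m<\log^2d$, the exponent is determined only within a factor $O(\log C)$, and only for $p=1$. For finite $p>2$, it is determined only for fixed $C$. Our constants are large, so the results describe orders of growth and do not predict performance at moderate $d$.

## A Proofs for Section 2

Let $\omega$ denote all the randomness of the compressor, shared and private. It is independent of the inputs.

### A.1 Recovering one noisy digit

Let $0<q<1$ satisfy $qm\ge1$, and let $K\in\{16qm,\infty\}$. A *noisy column* $(\theta,D,X_1,\dots,X_m)$ is drawn as follows.

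- The bit $\theta$ is uniform.
- Independently, $D\subseteq[m]$ contains each client independently with probability $q$, conditioned on $|D|\le K$.
- For $i\notin D$ we set $X_i=\theta$. For $i\in D$, $X_i$ is a fresh uniform bit.

Put $\pi=\Pr[i\in D]$. By Markov's inequality, $\pi\ge q\Pr[\mathrm{Bin}(m-1,q)\le15qm]\ge q/2$.

**Lemma 3.** *Take $d\ge16$ independent noisy columns $(\theta_j,D_j,(X_{ij})_i)$ and an independent random variable $V$. Client $i$ computes a finite-valued message $M_i$ from $(X_{ij})_j$, $V$ and its own independent randomness. Suppose some function $\hat\theta$ of $V$ and the messages equals $(\theta_j)_j$ with probability at least $3/4$.*

*Let $W$ consist of $V$ and all $\theta_j$, and also all $D_j$ if $K<\infty$. Then*
$$\frac1d\sum_{i,j}I(X_{ij};M_i\mid W)\ge\kappa:=\begin{cases}\dfrac q8\ln d,&K=\infty,\\[2mm]\dfrac\pi2\min\Big\{qm,\dfrac{\ln d}{4\ln(2/q)}\Big\},&K=16qm.\end{cases}$$

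*Proof.* **Message distributions.** Let $W_j$ be $W$ with the variables of column $j$ removed. Given $W_j$, the clients' bits outside column $j$ are independent across clients and independent of column $j$. So, given $W_j$ and column $j$, the messages are independent, with $M_i\sim Q^{X_{ij}}$. The laws $Q^0,Q^1$ depend only on $i$, $j$ and $W_j$.

Write $\bar Q=(Q^0+Q^1)/2$. Then $Q^1=(1+t)\bar Q$ and $Q^0=(1-t)\bar Q$ for a function $t$ of the message with $|t|\le1$. Put $P^a=(1-q)Q^a+q\bar Q$ and $u=(1-q)t$, so that $P^1=(1+u)\bar Q$ and $P^0=(1-u)\bar Q$. Define
$$h_{ij}=\mathbb E_{\bar Q}[t^2],\qquad k_{ij}=\frac12\sum_{a=0}^1\mathrm{KL}(P^{1-a}\|P^a)=\mathbb E_{\bar Q}\Big[u\ln\frac{1+u}{1-u}\Big],$$
$$H=\frac1d\sum_{i,j}\mathbb E h_{ij},\qquad S=\frac1d\sum_{i,j}\mathbb E k_{ij}.$$
The function $\ln\frac{1+x}{1-x}$ is convex on $[0,1)$ and vanishes at $0$. Its value at $|u|$ is therefore at most $|t|\ln(2/q)$, and so
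$$S\le H\ln(2/q).\tag{5}$$

**A change of measure.** We claim that
$$\text{if }K=\infty\text{ or }H\le qm,\quad\text{then}\quad S\ge\tfrac14\ln d.\tag{6}$$

Choose $J\in[d]$ uniformly and run the experiment, but do not condition on the size of $D_J$. Put $a=\theta_J$ and $D=D_J$, and let $\mathsf P$ be the law of $(J,W_J,a,D,M)$. Given $(J,W_J,a)$, the pairs $(M_i,\mathbf 1\{i\in D\})$ are independent. They can be generated by drawing $M_i\sim P^a$ and then putting $i$ in $D$ with probability $q\bar Q(M_i)/P^a(M_i)$.

Define $\mathsf T$ by the same procedure, except that $M_i\sim P^{1-a}$. The rule for drawing $D$ is unchanged. Then $\mathrm{KL}(\mathsf T\|\mathsf P)=S$.

Let $G=\{|D|\le K\}$. Let $A$ be the event that $\hat\theta_J=1-a$ and $\hat\theta_j=\theta_j$ for all $j\ne J$. Markov's inequality gives $\mathsf P(G)\ge15/16$. Conditioned on $G$, the law $\mathsf P$ is that of the original experiment with an independent index $J$. For given $\theta$ and $\hat\theta$, at most one value of $J$ makes $A$ occur. Hence
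$$\mathsf P(A\cap G)\le1/d.$$

Under $\mathsf T$, the tuple $(J,W_J,1-a,M)$ has the law that $(J,W_J,a,M)$ has under $\mathsf P$. Hence $\mathsf T(A)=\mathsf P(\hat\theta=\theta)\ge\frac34\cdot\frac{15}{16}=\frac{45}{64}$. Averaging over $a$ and using $1-u^2\ge q$ gives
$$\mathbb E_{\mathsf T}|D|=\frac qd\sum_{i,j}\mathbb E\,\mathbb E_{\bar Q}\Big[\frac{1+u^2}{1-u^2}\Big]\le qm+2H.$$
Under either hypothesis of (6), it follows that $\mathsf T(G^c)\le3/16$, and so $\mathsf T(A\cap G)>1/2$. Data processing for the event $A\cap G$ gives
$$S\ge\tfrac12\ln d-\ln2\ge\tfrac14\ln d,$$
which proves (6).

**The case $K=\infty$.** Given $W$ with $\theta_j=a$, the message $M_i$ has law $P^a$, and $X_{ij}=1-a$ with probability $q/2$. Also, $P^{1-a}$ is a convex combination of $Q^{1-a}$ and $P^a$. By convexity of relative entropy,
$$I(X_{ij};M_i\mid W)\ge\frac q2\,\mathbb E\,\mathrm{KL}(Q^{1-a}\|P^a)\ge\frac q2\,\mathbb Ek_{ij}.$$
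Summing and applying (6) gives the claim.

**The case $K=16qm$.** Given $W$, the bit $X_{ij}$ is uniform if $i\in D_j$ and constant otherwise. Since $D_j$ is independent of $W_j$,
$$I(X_{ij};M_i\mid W)=\frac\pi2\,\mathbb E\,\mathbb E_{\bar Q}\big[(1+t)\ln(1+t)+(1-t)\ln(1-t)\big]\ge\frac\pi2\,\mathbb Eh_{ij}.$$
By (5) and (6), either $H>qm$ or $H\ge\ln d/(4\ln(2/q))$. ∎

### A.2 Proof of Theorem 1

**The counting bound.** Give all clients the same uniform point of $[-B,B]^d$, so that every dissimilarity is zero. For fixed $\omega$ there are at most $2^{mb}$ outputs. Hence $\Pr[\|\tilde g-g\|_\infty\le x]\le2^{mb}(x/B)^d$. Integrating the complementary probability over $0\le x\le B2^{-mb/d}$ gives $\varepsilon\ge\frac12B2^{-mb/d}$, which is (2).

If $m<\lambda$, then (2) implies (4), and (3) does not apply. So assume $m\ge\lambda$ and put $q=1/\lambda$. Take $K=\infty$ for (3) and $K=16qm$ for (4). Let
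$$L=\lfloor\log_4(B/(24\varepsilon))\rfloor.$$
Then $\log(B/\varepsilon)\le2L+7$, so we may assume $L\ge1$.

**The inputs.** For $x\in\{0,1\}^L$, put
$$v(x)=B\Big(\sum_{s=1}^Lx_s4^{-s}+\frac{4^{-L}}3\Big).$$
Draw independent noisy columns $(\theta_{js},D_{js},(X_{ijs})_i)$ for $j\in[d]$ and $s\in[L]$. In *experiment $\ell$*, the inputs are
$$g_i^{(j)}=v(\theta_{j1},\dots,\theta_{j,\ell-1},X_{ij\ell},\dots,X_{ijL}).$$

Let $F_s=\max_j|D_{js}|/m$. We have $\mathbb EF_s\le16q$. This is immediate for finite $K$. For $K=\infty$, the hypothesis of (3) gives $\ln d\le qm$, and so
$$m\,\mathbb EF_s\le\ln\big(d\,\mathbb Ee^{|D_{1s}|}\big)\le\ln d+(e-1)qm\le eqm.$$
Set $\Psi=B\sum_{s\ge\ell}4^{-s}F_s^{1/p}$. By Jensen's inequality,
$$\mathbb E\Psi\le\tfrac43B4^{-\ell}(16q)^{1/p}=\frac{B4^{-\ell}}{96C}.\tag{7}$$

Let $\mu^{(j)}=v(\theta_{j1},\dots,\theta_{jL})$. Minkowski's inequality gives $(\frac1m\sum_i|g_i^{(j)}-\mu^{(j)}|^p)^{1/p}\le\Psi$ for every $j$. Therefore $\|g-\mu\|_\infty\le\Psi$ and $\Delta_{\infty,p}\le2\Psi$.

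The binary search for $v(x)$ has no ties. Step $2s+1$ returns $2x_s-1$ for $s\in[L]$, and the other steps do not depend on $x$. At most $2m|D_{js}|$ ordered pairs of clients disagree on digit $s$. So, for $p=2$,
$$\Delta_{\rm Hadamard}^2\le8B^2\sum_{s\ge\ell}16^{-s}F_s\le8\Psi^2.$$
In all cases the dissimilarity is at most $3\Psi$.

**Recovering digit $\ell$.** By accuracy, (7) and the choice of $L$,
$$\mathbb E\|\tilde g-\mu\|_\infty\le\varepsilon+4C\,\mathbb E\Psi\le B4^{-\ell}/12.\tag{8}$$
Thus $\|\tilde g-\mu\|_\infty<B4^{-\ell}/3$ with probability at least $3/4$. If $x_\ell\ne x'_\ell$, then $|v(x)-v(x')|\ge\frac23B4^{-\ell}$. On this event, rounding each coordinate of $\tilde g$ to the nearest value of $v$ therefore recovers $(\theta_{j\ell})_j$.

Let $V$ consist of $\omega$, the $\theta_{js}$ with $s\ne\ell$, and, if $K<\infty$, the $D_{js}$ with $s>\ell$. Given $V$, the clients' digits after position $\ell$ are independent across clients and independent of the columns at position $\ell$. They can be treated as the clients' own randomness, so Lemma 3 applies.

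Write $W^\ell$ and $M_i^\ell$ for the variables $W$ and $M_i$ in experiment $\ell$, and put $Y_{is}=(X_{ijs})_j$. The entries of $Y_{i\ell}$ are independent given $W^\ell$. Hence
$$\sum_iI(Y_{i\ell};M_i^\ell\mid W^\ell)\ge\sum_{i,j}I(X_{ij\ell};M_i^\ell\mid W^\ell)\ge d\kappa.\tag{9}$$

**Summing over digits.** Fix $i$. The arrays $(\theta_{js})_{j,\,s<\ell}$ and $(Y_{is})_{s<\ell}$ are both uniform. Both are independent of $\omega$ and of all columns with $s\ge\ell$. Replacing the first array by the second turns $M_i^\ell$ into $M_i^1$.

Given $(Y_{is})_{s<\ell}$, the variables $\theta_{js},D_{js}$ with $s<\ell$ are still independent of $\omega$ and the later columns. Adding them to the conditioning therefore changes nothing, and
$$I(Y_{i\ell};M_i^\ell\mid W^\ell)=I(Y_{i\ell};M_i^1\mid W^1,Y_{i1},\dots,Y_{i,\ell-1}).$$
By the chain rule, the right side sums over $\ell$ to at most $b\ln2$. Together with (9), this gives
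$$Ld\kappa\le mb\ln2.$$
Substituting the two values of $\kappa$, with $\pi\ge q/2$ and $\log(B/\varepsilon)\le2L+7$, proves (3) and (4). ∎

### A.3 Proof of Theorem 2

For $m<\lambda$ the claim follows from (2). Otherwise use $q$, $L$ and $v$ from Appendix A.2, with $p=1$ and $K=16qm$. Let $r=\lceil\log_4\lambda\rceil$. We use only the digit positions that are multiples of $r$ and set the other digits to zero.

For each such position $\ell$, define an experiment with independent coordinates:

- The digits before $\ell$ are uniform and common to all clients.
- Digit $\ell$ is given by a noisy column.
- The digits after $\ell$ are uniform and independent across clients.

Let $\mu^{(j)}$ be the value of $v$ at the common digits, followed by the bit $\theta_j$ of the noisy column and then by zeros. Then
$$\frac1m\sum_i|g_i^{(j)}-\mu^{(j)}|\le B4^{-\ell}\big(16q+\tfrac43\,4^{-r}\big)\le\frac{B4^{-\ell}}{96C}.$$
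So (8) holds again, and Lemma 3 applies with $V$ consisting of $\omega$ and the common digits.

Given $W$, the coordinates of $g_i$ are independent. Only $M_{ij}$ therefore carries information about $X_{ij}$, and it does so only when $i\in D_j$. Let $U$ be a uniform string on the permitted positions. Then
$$I(X_{ij};M_i\mid W)=\pi\,I\big(U_\ell;M_{ij}(v(U),\omega)\mid U_1,\dots,U_{\ell-1},\omega\big).$$
By the chain rule, the sum over $\ell$ is at most $\pi\ln2$ times the expected length of $M_{ij}$. Summing over $i$ and $j$ and cancelling $\pi$ gives
$$\Big\lfloor\frac Lr\Big\rfloor\cdot\frac d2\min\Big\{\frac m\lambda,\frac{\ln d}{4\ln(2\lambda)}\Big\}\le mb\ln2.$$
The claim follows from $\log(B/\varepsilon)\le7+2r(1+\lfloor L/r\rfloor)$ and $2r\le\log(4\lambda)$. ∎

## B Proofs for Section 3

Write $u_i=g_i-g$. We use three elementary facts.

**(F1)** Given the positions of any other questions, a question goes to client $i$ with probability at most $2/m$. This holds because at least half of all positions are still free.

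**(F2)** Suppose each of $n$ events has conditional probability at most $\beta\le1$ given the earlier ones. By a union bound over subsets, at least $x$ of them occur with probability at most $2^n\beta^x$.

**(F3)** Suppose $0<\tau_{\ell+1}\le\tau_\ell/2$, and probabilities $f_\ell$ satisfy $f_\ell\le(\Lambda/\tau_\ell)^2$ whenever $\tau_\ell\ge2\Lambda$. Then $\sum_\ell\tau_\ell f_\ell\le5\Lambda$. The levels with $\tau_\ell<2\Lambda$ contribute at most $4\Lambda$, and the others contribute at most $\Lambda$.

### B.1 Proofs of Lemmas 1 and 2

The first claim of Lemma 1 holds because the candidate points are $16\tau$ apart. In a clean probe, the four floors take at most two consecutive values. Their codewords differ in one bit, so the answers form the codeword of one of these floors. The center of that cell is within $\tau$ of $\langle a,g\rangle$ and hence within $7\tau$ of $x$. It is therefore the nearest candidate. This proves Lemma 1.

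In GraySplit, ModSketch and ModSyndrome we always have $|z_\ell^{(j)}-z_{\ell-1}^{(j)}|\le8\tau_\ell$. Say that level $\ell$ *fails at $j$* if
$$|z_{\ell-1}^{(j)}-g^{(j)}|\le4\tau_\ell\quad\text{and}\quad|z_\ell^{(j)}-g^{(j)}|>2\tau_\ell.$$
Note that $4\tau_1=B$, $2\tau_\ell=4\tau_{\ell+1}$ and $2\tau_L=\delta$. If no level fails at $j$, the final error there is at most $\delta$. If $\ell$ is the first level to fail at $j$, the final error there is at most $4\tau_\ell+8\sum_{s\ge\ell}\tau_s\le20\tau_\ell$.

Suppose that, whenever $\tau_\ell\ge2\Lambda$, level $\ell$ fails at some coordinate with probability at most $(\Lambda/\tau_\ell)^2$. Then (F3) gives
$$\mathbb E\|z_L-g\|_\infty\le\delta+100\Lambda.\tag{10}$$

In GraySplit, Lemma 1 shows that level $\ell$ can fail at $j$ only if one of its four clients has $|u_i^{(j)}|\ge\tau_\ell/2$. This gives the first claim of Lemma 2. For the second, (F1) and a geometric sum give
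$$\mathbb E|y^{(j)}-g^{(j)}|^p\le\delta^p+\frac8m\sum_i\ \sum_{\ell:\,\tau_\ell\le2|u_i^{(j)}|}(20\tau_\ell)^p\le\delta^p+16\cdot40^p\Delta_{\infty,p}^p.$$
Taking $p$th roots completes the proof. ∎

### B.2 Proof of Theorem 3

The scheme asks $4L(d+Rn)\le mb/2$ questions. The bound on $L$ follows from $n\le2d/w$.

Condition on the positions of the GraySplit questions, which fixes $\eta=y-g$. Put $\Delta=\Delta_{\infty,p}$ and $\Gamma=d^{-1/p}\|\eta\|_p$. By Lemma 2 and Jensen's inequality, $\mathbb E\Gamma\le\delta+640\Delta$.

Fix a level with step $\tau$, a coordinate $j$ and a repetition. Let $a=a_{h(j)}$ and $\xi=\sum_{j'\ne j}a^{(j')}\eta^{(j')}$. The guess $x$ and the vote satisfy
$$x-\langle a,g\rangle=\xi+\sigma(j)(z_{\ell-1}^{(j)}-g^{(j)}),$$
$$\text{vote}-g^{(j)}=\sigma(j)\big(\mathrm{Lift}(x)-\langle a,g\rangle-\xi\big).$$
Call the repetition *good for $j$* if the probe is clean and $|\xi|\le\tau$. This event does not involve $z_{\ell-1}$. If $|z_{\ell-1}^{(j)}-g^{(j)}|\le4\tau$, Lemma 1 puts every good vote within $2\tau$ of $g^{(j)}$. So the level cannot fail at $j$ when most repetitions are good.

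We now use $p\le2$. Averaging first over the signs and then over $h$, every fixed vector $u$ satisfies
$$\mathbb E|\langle a,u\rangle|^p\le\mathbb E\Big(\sum_{h(j')=h(j)}|u^{(j')}|^2\Big)^{p/2}\le\mathbb E\sum_{h(j')=h(j)}|u^{(j')}|^p\le|u^{(j)}|^p+\frac wd\|u\|_p^p.$$
Hence $\frac1m\sum_i\mathbb E|\langle a,u_i\rangle|^p\le2w\Delta^p$ and $\mathbb E|\xi|^p\le w\Gamma^p$.

Set $\Lambda=4w^{1/p}(64\Delta+\Gamma)$ and suppose $\tau\ge2\Lambda$. Condition on the maps and question positions of the earlier repetitions. By (F1) and Markov's inequality, the current repetition is bad for $j$ with probability at most
$$8\cdot\frac{2w\Delta^p}{(\tau/2)^p}+\frac{w\Gamma^p}{\tau^p}\le\Big(\frac\Lambda{4\tau}\Big)^p\le\frac\Lambda{4\tau}.$$
By (F2) and a union bound over $j$, the level fails somewhere with probability at most
$$d\,2^R\Big(\frac\Lambda{4\tau}\Big)^{R/2}=d\Big(\frac\Lambda\tau\Big)^{R/2}\le\Big(\frac\Lambda\tau\Big)^2.$$
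Applying (10) and averaging over $y$ gives
$$\mathbb E\|\tilde g-g\|_\infty\le\delta+400w^{1/p}(\delta+704\Delta).$$
∎

### B.3 Proof of Theorem 4

A Hamming ball of radius $2n/w$ in $\mathbb Z_{16}^n$ contains at most $(ew/2)^{2n/w}16^{2n/w}=(8ew)^{2n/w}$ words. Greedy coloring uses at most this many colors, so $t$ bits suffice. Since $d\ge w^2$, we have $t=O(d\log w/w^2)$, which gives the bound on $L$. Each client sends at most $\lfloor b/2\rfloor+Lt\le b$ bits.

Put $\Delta=\Delta_\infty$, $\eta=y-g$ and $\Gamma=\max_S\frac1n\sum_{j\in S}|\eta^{(j)}|$, where $S$ ranges over the blocks. Given $y$, each block is a sample without replacement. Its average has mean at most $\|\eta\|_1/d$ and variance at most $\|\eta\|_\infty^2/n$. The largest deviation is at most the square root of the sum of the squared deviations, so
$$\mathbb E[\Gamma\mid y]\le\frac{\|\eta\|_1}d+\sqrt{\frac wn}\,\|\eta\|_\infty.$$
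Here $\sqrt{w/n}\le w/\sqrt d\le1/m$. Also $\Delta_{\infty,\max}\le m\Delta$. Lemma 2 therefore gives $\mathbb E\Gamma\le2\delta+680\Delta$.

Condition on $y$ and the blocks. Set $\Lambda=32w(\Delta+\Gamma)$, and consider a level with step $\tau\ge2\Lambda$. Call a member *lost* if its word differs from $\mathrm{word}(y)$ in more than $n/w$ places. By the choice of coloring, the server recovers the word of every member that is not lost.

Over the choice of $\phi$, the two words differ at $j$ with probability at most $|g_i^{(j)}-y^{(j)}|/\tau$. Given the earlier members of a group and their shifts, the next member is any particular client with probability at most $2/m$. By Markov's inequality, it is lost with probability at most
$$\frac wn\cdot\frac2m\sum_i\sum_{j\in S}\frac{|u_i^{(j)}|+|\eta^{(j)}|}\tau\le\frac{2w(\Delta+\Gamma)}\tau=\frac\Lambda{16\tau}.$$
By (F2) and $k\ge8+4\log w$, the probability that some group loses at least $k/4$ members is at most
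$$w\,2^k\Big(\frac\Lambda{16\tau}\Big)^{k/4}=w\Big(\frac\Lambda\tau\Big)^{k/4}\le\Big(\frac\Lambda\tau\Big)^2.$$

Suppose no group does. For every $j$, the number of clients with $|u_i^{(j)}|>\tau$ is at most $m\Delta/\tau\le m/(64w)\le k/16$. So more than half of the group responsible for $j$ is decoded correctly and has its cell center within $3\tau/2$ of $g^{(j)}$. If $|z_{\ell-1}^{(j)}-g^{(j)}|\le4\tau$, these centers are the votes of those members. The level therefore fails nowhere.

Applying (10) and averaging gives
$$\mathbb E\|\tilde g-g\|_\infty\le\delta+3200w(2\delta+681\Delta).$$
∎

### B.4 Proof of Theorem 5

There are $3ndL\le mb/2$ questions, and each concerns one coordinate. Level $\ell$ moves a coordinate by at most $N\tau_\ell/2=4\tau_{\ell-1}$, where $\tau_0=B$.

For this scheme, say that level $\ell$ fails at $j$ if the error there is at most $\tau_{\ell-1}$ before the level and exceeds $\tau_\ell$ after it. With no failure, the final error is at most $\tau_L$. If the first failure is at level $\ell$, the final error is at most $9\tau_{\ell-1}=9\cdot2^s\tau_\ell$.

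Fix $j$ and a level with step $\tau$. For at least two shifts, $g^{(j)}$ is at distance at least $\tau/6$ from every cell boundary. Fix two such shifts. For either one, an answer agrees with the codeword of the cell of $g^{(j)}$ unless its client has $|u_i^{(j)}|\ge\tau/6$. By (F1), this exception has conditional probability at most $12\Delta_\infty/\tau$.

If fewer than $n/8=s+3$ answers are wrong, the server decodes the correct residue. If also the previous error is at most $\tau_{\ell-1}$, it selects the center of the cell of $g^{(j)}$. When this happens for both shifts, the median is within $\tau/2$ of $g^{(j)}$.

Set $\Lambda=3072\cdot2^s\Delta_\infty$. For $\tau\ge2\Lambda$, fact (F2) bounds the probability of a failure at any coordinate by
$$2d\cdot2^n\Big(\frac{12\Delta_\infty}\tau\Big)^{s+3}=2d\Big(2^{-s}\frac\Lambda\tau\Big)^{s+3}\le\Big(\frac\Lambda\tau\Big)^2,$$
because $s^2\ge\log d$. By (F3), the expected error is at most $B2^{-sL}+45\cdot2^s\Lambda$. Finally, $sL\ge mb/(192d)-s$. ∎

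### B.5 Proofs of Corollaries 1 and 2

Let $c$ bound the constants in the error bounds of Theorems 3 and 4. We also use plain uniform quantization, in which every client spends $\lfloor b/d\rfloor$ bits on each coordinate. Its error is at most $B2^{-\lfloor b/d\rfloor}$.

**Corollary 1.** In part 1, the upper bound on $\mathcal E$ is (3) if $\lambda\le\log d$ and (2) otherwise. ModSketch with $w=\min\{(C/c)^p,d\}$ attains it.

In part 2, the upper bound follows from (2) and (4). ModSketch gives the term $C/\log d$ of $E_0$. For the other term there are three cases.

- If $m$ is below an absolute constant, uniform quantization suffices.
- If $d<m^4$, then $C/\log d\ge C/(8\sqrt m)$, so ModSketch suffices.
- Otherwise, use ModSyndrome with $w=\min\{\lfloor C/c\rfloor,\lceil\sqrt{m\log m}\,\rceil\}$.

In part 3, the upper bound is (4). Since $\Delta_\infty\le\Delta_{\infty,p}$, it is attained by the better of uniform quantization and ModSketch with $w=1$.

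**Corollary 2.** For the lower bounds, substitute $\log(B/\varepsilon)=\gamma m$ and $b=d$.

- In part 1, either $\lambda>\log d$, or (3) applies and gives $\lambda=\Omega(\log d)$.
- In part 2, (4) gives $\lambda^2=\Omega(m)$ or $\lambda\log\lambda=\Omega(\log d)$.
- In part 3, Theorem 2 gives $\lambda\log\lambda=\Omega(m)$ or $\log^2\lambda=\Omega(\log d)$.

For the upper bound in part 1, use ModSketch with $w=\log d$. For part 2, use ModSyndrome with $w=\lceil\sqrt{m\log m}\,\rceil$; here $d\ge2^{\sqrt m}\ge m^4$ for large $m$. For part 3, use WindowCode if $\sqrt{\log d}\le\log m$. Otherwise use GraySplit with $L=\lfloor m/8\rfloor$ and the inequality $\Delta_{\infty,\max}\le m\Delta_\infty$. In each case the floor is $m^{O(1)}B2^{-\Omega(m)}$, which is at most $B2^{-\gamma m}$ for small $\gamma$ and large $m$.

It remains to transfer the upper bound for $p=2$ to $\Delta_{\rm Hadamard}$. If the binary searches for two numbers first differ at step $k\le m$, the numbers are at most $2B/2^{k-1}$ apart. The square of this bound is the $k$th term for that pair in $\Delta_{\rm Hadamard}^2$. If the searches agree for $m$ steps, the numbers are at most $2B2^{-m}$ apart. An empirical variance is half the mean squared pairwise difference, so
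$$\Delta_{\infty,2}\le\Delta_{\rm Hadamard}+2B2^{-m}.$$
The last term is absorbed into the floor. ∎
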